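# Inverting sinusoidal feature maps by gradient descent: the price of a benign landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

Soltani and Hegde showed that a sparse vector $x$ of norm at most $R$ can be recovered to accuracy $\varepsilon$ from noisy features $\exp(iDBx)+e$. Here $B$ is Gaussian and $D$ stacks $k$ diagonal blocks. Their decoder searches a grid, and its $k$ is logarithmic in $R/\varepsilon$. They also observed that a gradient method on the squared loss fails unless $x$ is small. We ask whether a better choice of $D$, or of weights in the loss, can remove this failure, and at what cost.

Let $L=\log(R/\varepsilon)$. Under Gaussian noise of level $\sigma\ge1$, we prove that $\Theta(\sigma^2L^3/\log^2L)$ blocks are necessary and sufficient for a weighted squared loss to increase along every feasible ray from $x$, beyond distance $\varepsilon$. Without weights, the answer is $\sigma^2R/\varepsilon$ up to a factor $L$. Under worst-case noise bounded by $\sigma$, we find an accuracy floor that holds for every matrix and any number of features: spurious local minima can be excluded down to radius $R\exp(-(\pi/2+o(1))/\sigma)$ as $\sigma\to0$, and no further.

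## 1. Introduction

### 1.1 Setup

Random sinusoidal features [2] represent a vector $x\in\mathbb R^n$ by the entrywise exponential of a linear sketch. With additive noise, one observes
$$y=\exp(iAx)+e,\qquad A\in\mathbb R^{m\times n}.\tag{1.1}$$
Soltani and Hegde [1] inverted this map for $s$-sparse $x$ with $\|x\|_2\le R$. They take $A=DB$, where $B$ has $q=O(s\log(n/s))$ rows and $D$ is a stack of $k$ diagonal matrices, so that $m=kq$. Their algorithm MF-Sparse finds each entry of $Bx$ by a grid search and then performs linear sparse recovery.

The obvious alternative is to minimize the squared residual by a gradient method. In the experiments of [1] with real sine features, this works for $\|x\|_2=1$ and fails for $\|x\|_2=15$ and $30$. Lowering the frequencies makes the model nearly linear and removes the local minima, but high frequencies are what provide accuracy under noise. This suggests our question:

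*How accurate can sinusoidal features be if their least-squares landscape must be free of traps?*

### 1.2 Contributions

We optimize over the frequencies and over the weights in the loss. The table summarizes the answer, with $L=\log(R/\varepsilon)$.

| Method | Blocks $k$ under Gaussian noise, $\sigma\ge1$ | Best $\varepsilon/R$ under worst-case noise of small root mean square $\sigma$ |
|---|---|---|
| Grid search [1] | $O(\sigma^2(L+\log q))$ | not studied in [1] |
| Weighted loss | $\Theta(\sigma^2L^3/\log^2L)$ | $\exp(-\Theta(1/\sigma))$ |
| Unweighted loss | $\Omega(\sigma^2R/\varepsilon)$ and $O(\sigma^2LR/\varepsilon)$ | $\Theta(\sigma^2)$ |

The middle column (Theorems 2.1 and 3.1) concerns the factorized maps of [1] and losses that increase along rays from $x$. The upper bound gives a one-stage gradient algorithm that starts at zero and uses no grid.

The last column (Theorems 4.1 and 4.2) concerns local minimizers, and its lower bounds hold for every $A$ and every $m$. For entrywise bounded noise, we also find the exact constant $\pi/2$ in the exponent.

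### 1.3 Techniques

For the upper bounds, we choose frequencies and weights so that the loss at $v$ behaves like the convex function $\sum_l|(B(v-x))_l|^{1+\theta}$. With $\theta=0$, the noise from all $L$ octaves of frequencies can line up, which leads to $k\approx\sigma^2L^3$. Increasing $\theta$ damps the high octaves but exposes the fine scales to low-frequency noise. The balance is at $\theta\asymp(\log L)/L$.

The Gaussian lower bound shows that every design faces this tradeoff. We construct a point where the noise slopes the wrong way by making one binary choice per octave.

For worst-case noise, we show that a minimizer of a linearly tilted noiseless loss is a local minimizer of a suitable noisy loss. A landscape without traps must therefore grow linearly, and a sum of cosines can do so only over a limited range of scales.

### 1.4 Comparison with prior work

Landscape and convergence results for nonlinear regression cover monotone links [6], and some non-monotone links with a unit-norm parameter [7]. For Gaussian $A$ and dense parameters of large norm, inverting a noisy periodic link is cryptographically hard [8]. The generalized Lasso and its projected gradient version [9, 10] allow periodic links, but their error bounds decay only like $m^{-1/2}$. Our descent algorithm has error decaying faster than every power of $m$.

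In one dimension, provable gradient methods for frequency estimation start from a grid scan [3, 4]. Hayes et al. [5] avoid local minima empirically by enlarging the model. We know of no earlier work that determines the best accuracy compatible with a globally benign landscape in this setting.

Several ingredients are borrowed. The factorization $DB$ is from [1]. Writing $|t|^{1+\theta}$ as a mixture of the functions $1-\cos\omega t$ is classical and underlies energy distances [11]. Emphasizing low frequencies to convexify a misfit is familiar in waveform inversion [12, 13]. Sums of octave norms are a classical obstruction to the boundedness of random Fourier series [14]. Our tilting argument is in the spirit of Ekeland's principle [15], and our step-size rule follows Goffin [16].

## 2. Mathematical model and algorithm

We write $c,C$ for positive absolute constants whose values may change, and $\|\cdot\|_{\psi_2}$ for the subgaussian norm. By rescaling, we take $R=1$. We assume that $\varepsilon$ is below a small absolute constant and put $L=\log(1/\varepsilon)$. *Gaussian noise of level $\sigma$* has independent $\mathcal N(0,\sigma^2)$ real and imaginary parts.

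Given weights $w_j>0$, we consider the loss and constraint set
$$f(v)=\tfrac12\sum_{j=1}^m w_j\,|y_j-\exp(i(Av)_j)|^2,\qquad \mathcal K_x=\{v:\|v\|_1\le\|x\|_1,\ \|v\|_2\le1\}.$$
As with the constrained Lasso, $\|x\|_1$ is assumed known. The loss is *unweighted* if all the weights are equal. We use two notions of a benign landscape.

- The loss is **$\varepsilon$-trap-free** if every local minimizer of $f$ on $\mathcal K_x$ is within Euclidean distance $\varepsilon$ of $x$.
- The loss is **$\varepsilon$-monotone** if $\langle\nabla f(v),v-x\rangle>0$ for all $v\in\mathcal K_x$ with $\|v-x\|_2>\varepsilon$.

Monotonicity says exactly that, on every convex subset of $\mathcal K_x$ containing $x$, all stationary points are within $\varepsilon$ of $x$. In particular, a monotone loss is trap-free.

Put $\eta_j=\overline{e_j}\exp(i(Ax)_j)$. This transformation preserves the moduli of the noise entries and the Gaussian law. Expanding the squares gives
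$$f(x+u)=\text{const}+F(u)-\sum_jw_j\operatorname{Re}\big(\eta_j\exp(i(Au)_j)\big),\qquad F(u)=\sum_jw_j\big(1-\cos(Au)_j\big).\tag{2.1}$$

When $A=DB$, let $d_{lr}\ne0$ be the $l$-th diagonal entry of block $r$. After conjugating features, we may assume $d_{lr}>0$. Write $z=Bu$ and $\alpha_{lr}=w_{lr}d_{lr}$. Then
$$\nabla f(x+u)=B^T\big(\varphi_l(z_l)\big)_{l\le q},\qquad \langle\nabla f(x+u),u\rangle=\sum_lz_l\varphi_l(z_l),\tag{2.2}$$
where $\varphi_l=h_l+\zeta_l$ and
$$h_l(t)=\sum_r\alpha_{lr}\sin(d_{lr}t),\qquad \zeta_l(t)=\sum_r\alpha_{lr}\operatorname{Im}\big(\eta_{lr}\exp(id_{lr}t)\big).$$

Let $B$ have independent $\mathcal N(0,1)$ entries and $q=\lceil C_0s\log(2n/s)\rceil\le n/2$ rows, where $C_0$ is a large absolute constant. Let $x^0$ have its first $s$ entries equal to $s^{-1/2}$ and the others zero. With probability at least $1-100/q$, the following properties hold.

- **(B1)** $\|B\|\le3\sqrt n$. Also, $\|Bu\|_1\ge q\|u\|_2/2$ and $\|Bu\|_2\le2\sqrt q\|u\|_2$ whenever $\|u\|_1\le2\sqrt s\|u\|_2$.
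- **(B2)** Every $g\in\mathbb R^q$ equals $Bv$ for some $v$ with $\|v\|_1\le C\sqrt{s/q}\,\|g\|_2$.
- **(B3)** $\|Bx^0\|_4^4\le4q$.

Property (B1) consists of standard Gaussian estimates; see [17, Lemma 2.1] and [18, Chapter 9]. Property (B2) follows from the quotient property [19], [18, Chapter 11]. That result gives $\|v\|_1\le C\|g\|_2/\sqrt{\log(2n/q)}$ when $n\ge2q$, and here $\log(2n/q)\ge c\log(2n/s)$. Both properties fail with probability exponentially small in $q$. Property (B3) fails with probability at most $96/q$ by Chebyshev's inequality.

From now on, $B$ is a fixed matrix satisfying (B1)–(B3).

### 2.1 Frequencies and weights

Choose $0<a<1$ and $0\le\theta\le1/4$. Put
$$b=1/(a\varepsilon),\qquad \Lambda=\log(b/a),\qquad \mu(d\omega)=\omega^{-2-\theta}\,d\omega.$$
Partition $[a,b]$ into intervals $\Omega_1,\dots,\Omega_k$. Draw the $d_{lr}$ independently, each from $\mu$ conditioned on $\Omega_r$, and set $w_{lr}=w_r=\mu(\Omega_r)$.

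We use three versions of this construction. Each has an associated integer $\nu$ and a variance bound $V_0$, which is justified in the proof below.

| Design | Intervals | $\theta$ | $a$ | $\nu$ | $V_0$ |
|---|---|---|---|---|---|
| I | equal endpoint ratios | $1/\nu$ | $10^{-3}$ | $\lceil3L/\log L\rceil$ | $C\Lambda\nu/k$ |
| II | equal endpoint ratios | $0$ | free | $\lceil\log b\rceil$ | $C\Lambda^2/k$ |
| III | equal $\mu$-mass | $0$ | $10^{-3}$ | $\lceil\log b\rceil$ | $C/(\varepsilon k)$ |

Design III is unweighted. We require $k\ge2\Lambda$ in Designs I and II, and $k\ge b/a$ in Design III. The endpoints of each interval then have ratio at most $2$. In all three designs, $\nu\ge4$ and $\nu\log\nu\ge2L$.

### 2.2 Projected descent

> **Algorithm 1.** Let $\chi=c\sqrt{q/n}\le1/2$, with $c$ sufficiently small.
>
> 1. Set $v\leftarrow0$ and $\bar\rho\leftarrow1$.
> 2. While $\bar\rho\ge2\varepsilon$:
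>    - Replace $v$ by the projection onto $\mathcal K_x$ of $v-\frac{\chi\bar\rho}{2}\,\nabla f(v)/\|\nabla f(v)\|_2$. Do not move if the gradient is zero.
>    - Set $\bar\rho\leftarrow\bar\rho\sqrt{1-\chi^2/4}$.
> 3. Return $\widehat x=v$.

The algorithm takes $O(nL/q)$ steps. By (2.2), each gradient costs $O(nq+m)$ operations.

**Theorem 2.1 (Sample complexity of descent).** *Let $x$ be $s$-sparse with $\|x\|_2\le1$, and let the noise be Gaussian of level $\sigma$. Use either*

- *Design I with $k\ge C(1+\sigma^2)L^3/\log^2L$, or*
- *Design III with $k\ge C(1+\sigma^2)L/\varepsilon$.*

*With probability at least $1-1/q$, the loss is $\varepsilon$-monotone and Algorithm 1 returns $\widehat x$ with $\|\widehat x-x\|_2\le2\varepsilon$.*

The proof uses a fluctuation bound that holds at all scales simultaneously.

**Lemma 2.2.** *Let $\nu\ge4$ be an integer with $\nu\log\nu\ge2L$. Let $X_1,\dots,X_q$ be independent continuous processes on $\mathbb R$ satisfying*
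$$\|X_l(0)\|_{\psi_2}\le M,\qquad\|X_l(t)-X_l(t')\|_{\psi_2}\le M|t-t'|^{1/\nu}.$$
*With probability at least $1-1/q$, for all $\rho\in[\varepsilon,2]$ and all $z$ with $\|z\|_2\le2\rho\sqrt q$,*
$$\big\|(X_l(z_l))_l\big\|_2\le CM\sqrt{\nu q}\,\rho^{1/\nu}.$$

*Proof.* Fix $l$ and omit it from the notation. Put $p=2\nu$ and $Y(\tau)=\sup_{|t|\le\tau}|X(t)-X(0)|$.

Starting from $\{0\}$, chain along the grids $\tau2^{-\nu j}\mathbb Z\cap[-\tau,\tau]$ for $j\ge0$. Level $j$ has at most $3\cdot2^{\nu j}$ links, each of length at most $\tau2^{-\nu(j-1)}$. The largest increment at this level has $L^p$ norm at most
$$(3\cdot2^{\nu j})^{1/p}\,C\sqrt p\,M\tau^{1/\nu}2^{1-j}\le CM\sqrt\nu\,\tau^{1/\nu}2^{-j/2}.$$
Summing over the levels gives $\|Y(\tau)\|_{L^p}\le CM\sqrt\nu\,\tau^{1/\nu}$.

Let $j_0$ be the largest integer with $2^{\nu j_0}\le\varepsilon$. The hypothesis on $\nu$ gives $|j_0|\le\nu$ and $\varepsilon^{-1/\nu}\le\sqrt\nu$. Define
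$$\xi=\varepsilon^{-1/\nu}|X(0)|+\sup_{j\ge j_0}2^{-j-\max(j,0)}\,Y(2^{\nu j}).$$
Bounding the $p$-th power of the supremum by the sum of $p$-th powers costs a factor $(\nu+2)^{1/p}\le C$. Hence $\|\xi\|_{L^8}\le CM\sqrt\nu$.

Given $t$ and $\rho$, use the least $j$ with $2^{\nu j}\ge\rho+|t|$. Since $\varepsilon\le\rho\le2$ and $\nu\ge4$, we obtain
$$|X(t)|\le C\xi\rho^{1/\nu}(1+|t|/\rho)^{1/2}.$$
By Chebyshev's inequality, $\sum_l\xi_l^4\le CqM^4\nu^2$ with probability at least $1-1/q$. Also, $\sum_l(1+|z_l|/\rho)^2\le9q$. The Cauchy–Schwarz inequality finishes the proof. ∎

*Proof of Theorem 2.1.* Steps 1 and 2 apply to all three designs.

Let $x+u\in\mathcal K_x$ and $\rho=\|u\|_2\in(\varepsilon,2]$. The $\ell_1$ constraint and the sparsity of $x$ imply $\|u\|_1\le2\sqrt s\rho$. By (B1), the vector $z=Bu$ satisfies $\|z\|_1\ge q\rho/2$ and $\|z\|_2\le2\rho\sqrt q$.

*Step 1: the mean.* Each $\varphi_l(t)$ has expectation
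$$\bar h(t)=\int_a^b\omega^{-1-\theta}\sin(\omega t)\,d\omega.$$
Taken over $(0,\infty)$, this integral equals $I_\theta\operatorname{sgn}(t)|t|^\theta$, where $I_0=\pi/2$ and $I_\theta=\Gamma(1-\theta)\sin(\pi\theta/2)/\theta\ge1$. The two omitted parts are at most $2a^{1-\theta}|t|$ and $2b^{-1-\theta}/|t|$ in absolute value. Therefore
$$\sum_lz_l\bar h(z_l)\ge I_\theta\sum_l|z_l|^{1+\theta}-18a^{1-\theta}q\rho^{1+\theta}.\tag{2.3}$$
Jensen's inequality gives $\sum_l|z_l|^{1+\theta}\ge q\rho^{1+\theta}/4$. For $a=10^{-3}$, the right side of (2.3) is thus at least $q\rho^{1+\theta}/8$.

*Step 2: the fluctuations.* Put $X_l=\varphi_l-\bar h$ and $\bar d_r=\sup\Omega_r$. Define
$$V(\tau)=\sum_rw_r^2\bar d_r^{\,2}\min(1,\bar d_r\tau)^2\le16\sum_rw_r\int_{\Omega_r}\omega^{-\theta}\min(1,\omega\tau)^2\,d\omega.$$
Each $X_l$ is a sum over $r$ of independent centered subgaussian terms. Hence
$$\|X_l(t)-X_l(t')\|_{\psi_2}^2\le C(1+\sigma^2)V(|t-t'|),\qquad\|X_l(0)\|_{\psi_2}^2\le C\sigma^2V(\infty).$$

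We claim that $V(\infty)\le V_0$ and $V(\tau)\le V_0\tau^{2/\nu}$. In Designs I and II, we have $w_r\le4(\Lambda/k)\omega^{-1-\theta}$ on $\Omega_r$, so
$$V(\tau)\le\frac{C\Lambda}{k}\int_a^b\omega^{-1-2\theta}\min(1,\omega\tau)^2\,d\omega.$$
This gives both claims for Design I and the first for Design II. In Design III, the first claim follows from $w_r\le1/(ak)$. For Designs II and III, the second follows from $V(\tau)\le V(\infty)(b\tau)^{2/\nu}$ and $b^{2/\nu}\le\exp(2)$.

Lemma 2.2 now shows that, with probability at least $1-1/q$ and simultaneously for all the vectors $u$ above,
$$\big\|(X_l(z_l))_l\big\|_2\le C\sqrt{(1+\sigma^2)V_0\nu}\;\sqrt q\,\rho^\theta.\tag{2.4}$$

*Step 3: monotonicity.* Under either hypothesis on $k$, the quantity $(1+\sigma^2)V_0\nu$ is as small as we wish. Combining (2.2)–(2.4) with Cauchy–Schwarz gives
$$\langle\nabla f(x+u),u\rangle\ge q\rho^{1+\theta}/16.\tag{2.5}$$

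*Step 4: convergence.* Since $|\bar h(t)|\le C|t|^\theta$, (2.4) and (B1) give $\|\nabla f(x+u)\|_2\le C\sqrt{nq}\,\rho^\theta$. By (2.5), the cosine of the angle between the gradient and $u$ is at least $\chi$.

We show by induction that the current error $\rho=\|v-x\|_2$ is at most $\bar\rho$. This holds initially, and projection does not increase the distance to $x$. If $\rho\le\bar\rho/2$, the next error is at most $3\bar\rho/4$. Otherwise $\rho>\varepsilon$, and the next squared error is at most
$$\rho^2-\chi^2\bar\rho\rho+\chi^2\bar\rho^2/4\le(1-3\chi^2/4)\bar\rho^2.$$
In both cases the next error is at most the updated $\bar\rho$. At termination, $\bar\rho<2\varepsilon$. ∎

## 3. Lower bounds on the number of blocks

We now show that no choice of frequencies and weights improves on the order of Design I when $\sigma\ge1$. The choice may even depend on $B$.

**Theorem 3.1 (Necessary number of blocks).** *Let $A=DB$ with any $D$ and any weights. Suppose that, for $x=x^0$ and Gaussian noise of level $\sigma>0$, the loss is $\varepsilon$-monotone with probability at least $4/5$. Then*
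$$k\ge c\,\sigma^2L^3/\log^2L.$$
*If the loss is unweighted, then $k\ge c\,\sigma^2/\varepsilon$.*

We first study one row and omit its index $l$. Fix constants $\gamma\in(0,1)$ and $P>0$, and put $j_1=\lceil\log_2(4/\gamma)\rceil$.

For $\lambda\in\mathbb Z$, *octave $\lambda$* is the set of indices $r$ with $2^\lambda\le d_r<2^{\lambda+1}$. Let $k_\lambda$ be its size and $\kappa_\lambda$ the Euclidean norm of its coefficients $\alpha_r$. At scale $\tau=2^{-j}$, we measure signal and noise by
$$S(j)=\sum_r\alpha_r\min\Big(d_r\tau,\frac1{d_r\tau}\Big),\qquad N(j)=\|\alpha\|_2+\sum_{\lambda\ge j+j_1}\kappa_\lambda.$$

**Lemma 3.2.** *If $|p|\le P$, then*
$$\mathbb E\max_{t\in\tau[p-\gamma,\,p+\gamma]}\big(-t\varphi(t)\big)\ge c\tau\sigma N(j)-C\tau S(j),$$
*with constants depending only on $\gamma$ and $P$.*

*Proof.* The process $\zeta$ is stationary Gaussian, with covariance $\sigma^2\sum_r\alpha_r^2\cos(d_r(t-t'))$. Since $h$ is odd, we may assume $p\ge0$.

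Let $T_0$ be uniform on $\tau[p+\gamma/4,\,p+\gamma/2]$ and independent of the noise. We construct two random points of the form $T=T_0+\Delta$, where $0\le\Delta\le\gamma\tau/2$ and $\Delta$ is independent of $T_0$.

Given $\Delta$, such a point is uniform on an interval of length $\gamma\tau/4$ inside $[0,(P+1)\tau]$. The average of $t\sin(dt)$ on this interval is at most $Cd\tau^2$ in absolute value. Integration by parts also bounds it by $C/d$. Hence
$$|\mathbb E\,Th(T)|\le C\tau S(j).\tag{3.1}$$

*First point.* Choose $\Delta\in\{0,\gamma\tau/2\}$ to minimize $T\zeta(T)$. Given $T_0$, the two candidate values are centered and jointly Gaussian. Their standard deviations differ by $\gamma\tau\sigma\|\alpha\|_2/2$, so their difference has at least that standard deviation. Each candidate is selected with probability $1/2$, so $\Delta$ is independent of $T_0$. Moreover,
$$\mathbb E\,T\zeta(T)\le-c\tau\sigma\|\alpha\|_2.\tag{3.2}$$

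*Second point.* Among the nonempty octaves $\lambda\ge j+j_1$, keep the parity class with the larger sum of $\kappa_\lambda$. Let $\zeta^\lambda$ be the part of $\zeta$ from octave $\lambda$.

Start at $T_0$ and visit the kept octaves in increasing order. At octave $\lambda$, put $H=2^{-\lambda}$ and move from the current point $t$ to $t+H$ exactly when
$$Z:=\zeta^\lambda(t+H)-\zeta^\lambda(t)<0.$$
Given $T_0$ and all earlier octaves, each decision is a fair coin. Thus the total displacement $\Delta$ is independent of $T_0$. It is at most $2^{1-j-j_1}\le\gamma\tau/2$.

Fix a kept octave $\lambda$. Condition on the position $t$ before its step and on the sum $t'$ of all later moves. The later coins are independent of $(t,\zeta^\lambda)$, so this conditioning leaves the law of $\zeta^\lambda$ unchanged. By the parity restriction, $0\le t'\le H/3$.

Write $Y(\cdot)$ for the process $t''\mapsto t''\zeta^\lambda(t'')$, and put $Z'=Y(t+t'+H)-Y(t+t')$. Under the conditioning,
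$$\mathbb E\,Y(T)=\mathbb E\big[Z'\mathbf 1_{Z<0}\big]=-\frac{\operatorname{Cov}(Z',Z)}{\sqrt{2\pi\operatorname{Var}Z}}.$$
Summing over $r$ in the octave, the covariance equals
$$\sigma^2\sum_r\alpha_r^2\Big[(t+t'+H)\big(\cos d_rt'-\cos d_r(H+t')\big)+(t+t')\big(\cos d_rt'-\cos d_r(H-t')\big)\Big].$$
Since $1\le d_rH<2$, all the angles lie in $[0,\pi]$. The first cosine difference is at least $1-\cos1$, and the second is nonnegative. Also, $t\ge\gamma\tau/4$ and $\operatorname{Var}Z\le4\sigma^2\kappa_\lambda^2$. It follows that $\mathbb E\,T\zeta^\lambda(T)\le-c\tau\sigma\kappa_\lambda$.

The octaves we did not keep are independent of $T$ and contribute zero. Hence
$$\mathbb E\,T\zeta(T)\le-c\tau\sigma\sum_{\lambda\ge j+j_1}\kappa_\lambda.\tag{3.3}$$
The maximum in the lemma dominates the average of its values at the two points. Combining (3.1)–(3.3) proves the claim. ∎

*Proof of Theorem 3.1.*

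*Step 1: the rows can be varied separately.* Fix a small constant $\gamma\le1/8$. By (B2), every $g$ with $\|g\|_2\le2\gamma\sqrt q$ equals $Bv'$ for some $v'$ with $\|v'\|_1\le\sqrt s$. This vector has $\|v'\|_2\le1/2$, since otherwise (B1) would give $q/4<\|g\|_1\le2\gamma q$.

Call $j$ *admissible* if $\tau=2^{-j}\in(2\varepsilon,1]$. For such $j$, the point $v=(1-\tau)x+\tau v'$ belongs to $\mathcal K_x$ and is farther than $\varepsilon$ from $x$. It satisfies
$$B(v-x)=\tau(p+g),\qquad p=-Bx.$$

Put $\delta=\gamma^4/8$, $P=(4/\delta)^{1/4}$ and $\mathcal R=\{l:|p_l|\le P\}$. By (B3), at most $\delta q$ rows lie outside $\mathcal R$. Also by (B3), any $2\delta q$ entries of $p$ have Euclidean norm at most $\gamma\sqrt q$.

Let $J$ be any set of at most $\delta q$ rows. We may then set $g_l=-p_l$ outside $\mathcal R\setminus J$ and choose each remaining $g_l$ freely in $[-\gamma,\gamma]$. By (2.2), monotonicity implies
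$$G:=\sum_{l\in\mathcal R\setminus J}\ \max_{t\in\tau[p_l-\gamma,\,p_l+\gamma]}\big(-t\varphi_l(t)\big)<0.\tag{3.4}$$

*Step 2: signal must dominate noise.* The set $\mathcal G$ of noise vectors for which the loss is monotone is convex, because each defining inequality is affine in $e$. The symmetric convex set $\mathcal G\cap(-\mathcal G)$ has probability at least $3/5$. Borell's lemma [20] therefore gives
$$\mathbb P(e/K\notin\mathcal G)\le(2/3)^{(K+1)/2}\qquad(K\ge1).$$
After dividing $\sigma$ by a constant, we may assume that the failure probability is below any prescribed absolute constant.

We claim that, for a constant $C_1$, every admissible $j$ and every $J$ as above,
$$\sigma\sum_{l\in\mathcal R\setminus J}N_l(j)\le C_1\sum_{l\in\mathcal R\setminus J}S_l(j).\tag{3.5}$$
Suppose this fails with $C_1$ large. Lemma 3.2 then gives $\mathbb EG\ge c\tau\sigma\sum N_l(j)$, with the sum over the same rows. As a function of the underlying standard Gaussians, $G$ has Lipschitz constant at most $(P+1)\tau\sigma\sum\|\alpha_l\|_2$. The Gaussian Poincaré inequality gives $\operatorname{Var}G\le C(\mathbb EG)^2$. By Cantelli's inequality, $G>0$ with probability at least an absolute constant. This contradicts (3.4) and proves (3.5).

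Call a row $l\in\mathcal R$ *good at $j$* if $\sigma N_l(j)\le C_1S_l(j)$. More than $\delta q$ rows are good at each admissible $j$. Otherwise, taking $J$ to be the set of good rows would contradict (3.5).

*Step 3: the unweighted loss.* Normalize the weights to one. Then $\alpha_l=d_l$ and $S_l(0)\le k$, so (3.5) gives
$$\sigma\sum_{l\in\mathcal R}\|d_l\|_2\le C_1kq.$$
At the scale $\tau\in(2\varepsilon,4\varepsilon]$, we have $S_l(j)\le\tau\|d_l\|_2^2$. Each row that is good at this scale therefore has $\|d_l\|_2\ge\sigma/(4C_1\varepsilon)$. There are more than $\delta q$ such rows, which proves $k\ge c\sigma^2/\varepsilon$.

*Step 4: arbitrary weights.* There are at least $L$ admissible scales, so some row is good at $\delta L$ or more of them. For this row, put
$$\bar k_j=\sum_\lambda k_\lambda2^{-|\lambda-j|},\qquad t_j=\sum_\lambda\kappa_\lambda2^{-|\lambda-j|/2},\qquad U_j=\sum_{j'\ge j}t_{j'}.$$
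Cauchy–Schwarz within each octave gives
$$S(j)\le2\sum_\lambda\sqrt{k_\lambda}\,\kappa_\lambda2^{-|\lambda-j|}\le2\sqrt{\bar k_j}\;t_j.$$
Since $\sum_j\bar k_j\le3k$, at most $\delta L/2$ scales have $\bar k_j>6k/(\delta L)$. Hence there is a set $\mathcal A$ of at least $\delta L/2$ scales on which
$$N(j)\le Qt_j,\qquad Q=\frac C\sigma\sqrt{\frac kL}.\tag{3.6}$$

We also have $U_j\le CN(j)$ for every $j$. Indeed, the coefficient of $\kappa_\lambda$ in $U_j$ is at most $C2^{-\max(j-\lambda,0)/2}$. The octaves below $j+j_1$ therefore contribute at most $C\|\alpha\|_2$, and the others contribute at most $C\sum_{\lambda\ge j+j_1}\kappa_\lambda$.

For $j\in\mathcal A$, it follows that $U_j\le CQt_j$, and so
$$U_{j+1}=U_j-t_j\le\Big(1-\frac1{CQ}\Big)U_j.$$
The sequence $U_j$ is nonincreasing. At the first scale of $\mathcal A$, it is at most $CQt_j\le CQ\|\alpha\|_2$. At the last scale, it is at least $t_j\ge\|\alpha\|_2/Q$ by (3.6). Consequently,
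$$|\mathcal A|-1\le CQ\log(CQ^2).$$
This forces $Q\ge cL/\log L$, which is the bound $k\ge c\sigma^2L^3/\log^2L$. ∎

## 4. Worst-case noise

Bounded noise does not limit the accuracy of general decoders. If $d_{lr}$ is proportional to $2^r$ and $\|e\|_\infty\le1/2$, ordinary phase unwrapping gains one bit per block. A trap-free least-squares landscape, however, has a floor that no number of features can lower.

**Theorem 4.1 (Accuracy floor for every matrix).** *Let $m$, $A\in\mathbb R^{m\times n}$ and the weights be arbitrary. Let $x=(1,0,\dots,0)$ and $0<\varepsilon\le1/2$.*

*(a) If the loss is $\varepsilon$-trap-free whenever $\|e\|_\infty\le\sigma$, then $\varepsilon\ge\exp\big(-1-\frac{\pi}{2\sigma}\big)$.*

*(b) If the loss is unweighted and is $\varepsilon$-trap-free whenever $\|e\|_2\le\sigma\sqrt m$, then $\varepsilon\ge\sigma^2/8$.*

*Proof.* Write the noise constraint as $\|e\|\le\varrho$, and let $\|\cdot\|_*$ be the dual norm. Put $W=\operatorname{diag}(w)$ and
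$$\mathcal U=\mathcal K_x-x,\qquad\mathcal U_\varepsilon=\{u\in\mathcal U:\|u\|_2\le\varepsilon\},\qquad M=\max_{u\in\mathcal U_\varepsilon}\|WAu\|_*.$$
Let $u_0$ attain this maximum. We have $M>0$, since otherwise the loss would be constant on $\mathcal K_x$.

Take $\beta\in\mathbb R^m$ with $\|\beta\|<\varrho$. Let $u^*$ minimize $F(u)-\langle\beta,WAu\rangle$ over $\mathcal U$. For small $\beta_0>0$, the choice
$$\eta_j=(\beta_0-i\beta_j)\exp(-i(Au^*)_j)$$
corresponds to an allowed noise vector. With $\Delta=A(u-u^*)$, formula (2.1) becomes
$$f(x+u)=\text{const}+F(u)-\langle\beta,WAu\rangle+\sum_jw_j\big[\beta_0(1-\cos\Delta_j)+\beta_j(\Delta_j-\sin\Delta_j)\big].$$
The last sum vanishes at $u^*$. It is nonnegative nearby, because in each summand the quadratic term dominates the cubic one. Thus $x+u^*$ is a local minimizer of $f$, and by hypothesis $u^*\in\mathcal U_\varepsilon$.

Since $F(u^*)\ge0$, the minimality of $u^*$ gives $F(u)\ge\langle\beta,WAu\rangle-\varrho M$ on $\mathcal U$. Taking the supremum over $\beta$ yields
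$$F(u)\ge\varrho\big(\|WAu\|_*-M\big)\qquad(u\in\mathcal U).$$

Here $\mathcal K_x$ is the unit $\ell_1$ ball. Every $u\in\mathcal U$ satisfies $u_1+\sum_{j>1}|u_j|\le0$, and every vector in this cone with $|u_1|\le1$ belongs to $\mathcal U$. Hence $tu_0\in\mathcal U$ for $0\le t\le1/\varepsilon$, and
$$F(tu_0)\ge\varrho M(t-1)\qquad(1\le t\le1/\varepsilon).\tag{4.1}$$

For (a), we have $\varrho=\sigma$ and $M=\|WAu_0\|_1$. The identity $\int_0^\infty(1-\cos\omega t)\,t^{-2}dt=\pi|\omega|/2$ gives
$$\frac\pi2M=\int_0^\infty\frac{F(tu_0)}{t^2}\,dt\ge\sigma M\big(\log(1/\varepsilon)-1\big).$$
This proves (a).

For (b), take $W=I$, so that $\varrho=\sigma\sqrt m$ and $M=\|Au_0\|_2$. Then $F(tu_0)\le\min(t^2M^2/2,\,2m)$. At $t=2$, (4.1) gives $M\ge\varrho/2$. At $t=1/\varepsilon$, it gives $2m\ge\varrho M/(2\varepsilon)\ge\sigma^2m/(4\varepsilon)$. ∎

Part (a) also applies to the larger noise class $\|e\|_2\le\sigma\sqrt m$. The factorized maps attain these floors.

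**Theorem 4.2 (Attaining the floor).** *Let $\sigma>0$ be sufficiently small. In each case below, there are a matrix $D$ and weights such that the loss for $A=DB$ is $\varepsilon$-monotone for every $s$-sparse $x$ with $\|x\|_2\le1$ and every allowed $e$.*

*(a) For $\|e\|_\infty\le\sigma$: $\ \varepsilon=C\sigma^{-2}\exp\big(-\frac{\pi}{2\sigma}\big)$, with $k=O(\sigma^{-5})$.*

*(b) For $\|e\|_2\le\sigma\sqrt m$: $\ \varepsilon=\exp(-c/\sigma)$, with $k=O(\sigma^{-3})$.*

*(c) For $\|e\|_2\le\sigma\sqrt m$ and the unweighted loss: $\ \varepsilon=C\sigma^2$, with $k=O(\sigma^{-2}\log(1/\sigma))$.*

*Proof.* Apply (2.4) with zero noise and fix a realization of $D$ for which it holds. This event does not depend on $x$. It remains to bound the noise term in (2.2).

For (a), use Design II with $a=\sigma$, $k=\lceil\sigma^{-5}\rceil$ and $\Lambda=\frac\pi{2\sigma}-C_2$, where $C_2$ is a large constant. Then $\varepsilon=a^{-2}\exp(-\Lambda)$ has the stated form, and $\sqrt{V_0\nu}\le C\sigma$. For every $t$,
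$$|\zeta_l(t)|\le\sigma\sum_rw_rd_{lr}\le\sigma\Lambda\exp(\Lambda/k)\le\frac\pi2-(C_2-1)\sigma.$$
Together with (2.3) and (2.4), this gives
$$\langle\nabla f(x+u),u\rangle\ge(C_2-1)\sigma\|z\|_1-C\sigma q\rho,$$
where $C$ does not depend on $C_2$. Since $\|z\|_1\ge q\rho/2$, the right side is positive for large $C_2$.

For (b), use Design II with $a=10^{-3}$. For (c), use Design III. The stated values of $k$ make $V_0\nu$ small, so the noiseless part of (2.2) is at least $q\rho/16$. By Cauchy–Schwarz, the noise part is at most
$$\|e\|_2\,\|z\|_2\sqrt{V(\infty)}\le2\sigma\sqrt{kV_0}\;q\rho.$$
In the two designs, $kV_0$ equals $C\Lambda^2$ and $C/\varepsilon$, respectively. The stated choices of $\varepsilon$ therefore make the noise part smaller than $q\rho/16$. ∎

Our lower bounds concern a single weighted squared loss. They do not restrict other losses, or continuation methods that change the loss as they run [13]. We leave open whether Theorem 3.1 remains true with "trap-free" in place of "monotone", and whether the factor $L$ can be removed from the unweighted bound in Theorem 2.1.
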